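# Tuning Parameter Selection Variability with Nonnormal Errors and Many Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The models on a penalized regression solution path can be ranked by their probability of being selected, conditional on the path. Hu, Laber, Barker, and Stefanski (2019) computed these probabilities exactly for normal errors, and proposed a normal approximation for symmetric errors and $p=o(\sqrt n)$ predictors. We prove a conditional limit theorem, in total variation, that holds whenever $p=o(n)$. It is uniform over all designs with an intercept and allows skewed errors. It requires only a finite fourth moment and an error distribution that dominates a multiple of Lebesgue measure on some interval. With eight moments the approximation error is $O(\sqrt{p/n})$, and this rate is attained for every nonnormal error distribution in the class. When $p$ is proportional to $n$, conditional normality can fail under every centering and scaling. For discrete errors it can fail with $p=2$. The theorem yields simultaneous confidence sets for all of the selection probabilities.

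**Keywords:** Conditional central limit theorem; Information criteria; Lasso; Stein's method

## 1. Introduction

Penalized estimators such as the Lasso (Tibshirani 1996) produce a path of fitted models, from which one is usually chosen by an information criterion. Reporting only that model hides how close the competition was. Hu et al. (2019) proposed reporting the probability that each model is selected, conditional on the path and the design. Their Proposition 1 expresses these probabilities through the conditional distribution of the residual sum of squares given the least squares estimator. For normal errors this is a scaled chi-square distribution. For other errors they use a normal approximation, their Equation (7), stated for symmetric errors and $p=o(\sqrt n)$.

That approximation is derived from unconditional limit theorems, their Propositions 2 and C.3. Joint weak convergence does not imply convergence of conditional distributions, and we show that the approximation can fail without a further assumption. Under a mild assumption of this kind, we prove the conditional theorem. We also enlarge the range to $p=o(n)$, remove symmetry and all regularity conditions on the design, control all selection probabilities at once, and find the rate of convergence. Both the range and the rate are sharp.

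Conditional central limit theorems have a long history (Steck 1957; Holst 1979). Rates for conditioning on one lattice variable are given by Klein, Lagnoux, and Petit (2019) and, using Stein's method, by Dey and Terlov (2023). Closest to our setting, Gamboa and Venker (2025) treat linear statistics of a uniform point in a polytope defined by a fixed number of linear equations, and Cromwell and Venker (2026) treat general densities under one nonlinear constraint. These results condition on prescribed values of a bounded number of statistics. We condition on the observed values of $o(n)$ arbitrary linear statistics, which need not be jointly asymptotically normal. We know of no earlier result that covers this case.

Section 2 describes the setting. Section 3 states the limit theorem, its sharpness, and the resulting confidence sets. Section 4 gives two examples and Section 5 concludes. Proofs are in the Appendix.

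## 2. Penalized Linear Regression

Let $Y_i=X_i^\top\beta_0+\epsilon_i$, $i=1,\dots,n$. The errors are iid from a fixed distribution with mean zero, variance $\sigma^2$, and third and fourth moments $\mu_3$ and $\mu_4$. The design $X$ is an $n\times p$ matrix of rank $p<n$ whose first column is $\mathbf 1$. We treat $X$ as fixed. A random design independent of the errors is covered by conditioning, since all of our upper bounds are uniform in $X$.

Write $H$ for the projection onto the column space of $X$, and $R=\|Y-HY\|^2$. Consider
$$\hat\beta(\lambda)=\arg\min_\beta\Big\{\tfrac12\|Y-X\beta\|^2+\lambda\sum_{j\ge2}f_j(\beta_j)\Big\},\qquad\lambda\ge0,$$
where the penalties $f_j$ may depend on the data through $X$ and $X^\top Y$. Let $\widehat{df}_\lambda$ count the nonzero coefficients, and let $D_\lambda=\|HY-X\hat\beta(\lambda)\|^2$. The generalized information criterion is
$$\mathrm{GIC}_\lambda=\log\{(R+D_\lambda)/n\}+w_n\widehat{df}_\lambda ,$$
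with $w_n=2/n$ for AIC and $w_n=\log(n)/n$ for BIC. Let $\hat\lambda_{\rm GIC}$ minimize it over candidates $\hat\lambda_{(1)}<\dots<\hat\lambda_{(\hat m)}$ determined by the path, with a fixed rule for ties.

## 3. Approximating the Conditional Distribution of $\hat\lambda_{\rm GIC}$

### 3.1 Conditioning on the Solution Path

The path generates the $\sigma$-field $\mathcal G=\sigma(X^\top Y)=\sigma(X^\top\epsilon)$ (Hu et al. 2019, Lemma C.1). Given $\mathcal G$, the selected value is a function of $R$. Thus there are disjoint sets $\mathcal R_k$, determined by the path, such that
$$p_k:=P(\hat\lambda_{\rm GIC}=\hat\lambda_{(k)}\mid\mathcal G)=P(R\in\mathcal R_k\mid\mathcal G).\tag{1}$$
Proposition 1 of Hu et al. identifies the $\mathcal R_k$ as explicit intervals. In our notation, their Equation (7) is the approximation
$$p_k\approx N\{n\sigma^2,\;n(\mu_4-\sigma^4)\}(\mathcal R_k).\tag{2}$$
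We use only (1). Our results therefore apply to any rule that depends on the data through the path and $R$, including $C_p$ and generalized cross-validation.

### 3.2 Limiting Conditional Distribution

We assume:

**(A1)** $\mathbb E\epsilon_1^4<\infty$.

**(A2)** There are $c>0$ and a nondegenerate interval such that $P(\epsilon_1\in B)\ge c\,\mathrm{Leb}(B)$ for all Borel subsets $B$ of the interval.

Condition (A2) holds if the errors have a density that is positive and continuous at one point. It also permits atoms and gaps in the support. Define
$$\gamma=\frac{\mu_3}{\sigma^2},\qquad \tau^2=\mu_4-\sigma^4-\frac{\mu_3^2}{\sigma^2},\qquad M=(n-p)\sigma^2+\gamma\sum_{i=1}^n\epsilon_i .$$
Then $\tau^2=\mathrm{var}(\epsilon_1^2-\gamma\epsilon_1)>0$, and $M$ is $\mathcal G$-measurable because of the intercept. A skewness correction to the variance is already suggested in Equation (6) of Hu et al.

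Write $d_{TV}$, $d_K$, and $d_W$ for the total variation, Kolmogorov, and Wasserstein-1 distances, and put
$$\Delta=d_{TV}\{\mathcal L(R\mid\mathcal G),\,N(M,n\tau^2)\}.$$
By (1), for every $\beta_0$, penalty, and $w_n$,
$$\sum_k\big|p_k-N(M,n\tau^2)(\mathcal R_k)\big|\le2\Delta.\tag{3}$$

**Theorem 1.** *Assume (A1) and (A2).*

*(a) If $p/n\to0$, then $\sup_X\mathbb E\Delta\to0$.*

*(b) If $\mathbb E\epsilon_1^8<\infty$, then $\mathbb E\Delta^2\le Cp/n$ for all $n$, $p$, and $X$.*

*(c) If all moments of $\epsilon_1$ are finite, then $P\{\Delta>(p/n)^{1/5}\}\le C_a(p/n)^a$ for every $a>0$ and all $n$, $p$, and $X$.*

*The constants depend only on the error distribution and, in (c), on $a$.*

The paths on which the selection is in doubt may be rare, so an average over paths need not describe them. Parts (b) and (c) address this. By (b), the approximation remains valid conditionally on any event in $\mathcal G$ whose probability is of larger order than $p/n$. By (c), a probability exceeding some fixed power of $p/n$ suffices.

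**Remark 1.** Suppose that predictors are screened on one half of the sample and the path is computed on the other. Theorem 1 applies conditionally on the first half whenever the retained set contains the active predictors. One may then retain $o(n)$ predictors, compared with $o(\sqrt n)$ in Proposition C.4 of Hu et al.

### 3.3 Sharpness

**Proposition 1.**

*(a) (Rate.) Let the errors be nonnormal and satisfy (A2) and $\mathbb E\epsilon_1^8<\infty$. If $p\to\infty$ and $p/n\to0$, there are designs for which*
$$\liminf\sqrt{n/p}\;\inf_Q\mathbb E\,d_K\{\mathcal L(R\mid\mathcal G),Q\}>0 .$$
*The infimum is over all random distributions $Q$ that are functions of $\sum_i\epsilon_i$, such as $N(M,n\tau^2)$.*

*(b) (Range.) Let the errors be centered standard exponential, and let $p/n\to\kappa\in(0,1/2)$. There are designs for which*
$$\liminf\mathbb E\inf_{\mu,s}d_K\{\mathcal L(R\mid\mathcal G),N(\mu,s^2)\}>0 .$$

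*(c) (Discrete errors.) Let the errors take countably many values, and let $p\ge2$. For Lebesgue-almost every second column of $X$, the distribution $\mathcal L(R\mid\mathcal G)$ is a point mass.*

In (b), the mean and variance may depend on the entire path. Thus no refinement of $M$ and $\tau^2$ extends Theorem 1(a) to proportional dimensions.

### 3.4 Confidence Sets for the Selection Probabilities

Let $\hat\tau^2$ be $\tau^2$ with the moments of the least squares residuals in place of $\sigma^2,\mu_3,\mu_4$. Define
$$\hat p_k(t)=N(R+t\sqrt n\,\hat\tau,\;n\hat\tau^2)(\mathcal R_k),\qquad z=\Phi^{-1}(1-\alpha/2).$$

**Corollary 1.** *Assume (A1), (A2), and $p/n\to0$, and let $\mathcal E_n\in\mathcal G$. Suppose either that $\liminf P(\mathcal E_n)>0$, or that all moments are finite and $P(\mathcal E_n)\ge(p/n)^a$ for some fixed $a$. Then for every $\eta>0$,*
$$\limsup P\Big\{\inf_{|t|\le z}\sum_k|p_k-\hat p_k(t)|>\eta\;\Big|\;\mathcal E_n\Big\}\le\alpha .$$

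Proposition C.1 of Hu et al. is the corresponding statement for a single $k$ and symmetric errors, and it uses a two-dimensional search. Here a one-dimensional family covers the whole vector of probabilities. The guarantee persists if the analyst reports it only when the path falls in $\mathcal E_n$.

## 4. Illustrative Examples

Consider the Lasso with the two ends of the path as candidates, namely the full model and the intercept-only model. Apart from ties and exactly zero least squares coefficients, the full model is selected when
$$R<\hat a:=\|HY-\bar Y\mathbf 1\|^2/\{e^{w_n(p-1)}-1\}.$$
Suppose that $p=o(n)$ and $w_n(p-1)\to c\in(0,\infty)$. Scale the signal so that $\mathbb E\hat a=(n-p)\sigma^2$. The centered signal then has squared norm $O(n)$, so $\mathrm{var}(\hat a)=O(n)$ and $\hat a-M=O_P(\sqrt n)$.

### 4.1 BIC with Many Predictors

Take BIC, $p\sim cn/\log n$, and errors that have a density and satisfy (A1) and (A2). Theorem 1 gives
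$$p_1=\Phi\{(\hat a-M)/(\sqrt n\,\tau)\}+o_P(1),$$
which is bounded away from zero and one in probability. Selection variability therefore persists in large samples. This case is outside the range claimed for (2), whose right side tends to zero because $p/\sqrt n\to\infty$.

### 4.2 Discrete Errors

Take $p=2$, $w_n=1$, and errors uniform on $\{-1,0,1\}$. Let the second column be a bounded, standardized version of a vector with rationally independent entries. The path then determines $\epsilon$, so $p_1\in\{0,1\}$. The right side of (2) is $\Phi\{O_P(1)\}+o(1)$. Hence (2) fails, although $p$ is fixed, the design is regular, and the errors are bounded and symmetric.

## 5. Conclusion

Under (A1) and (A2), a single normal distribution describes the conditional selection probabilities for every design with $p=o(n)$. With eight moments its worst-case error has order $\sqrt{p/n}$. We have not characterized the continuous error distributions outside (A2) for which the conclusion holds. The example in Proposition 1(b) uses skewed errors, and we leave open whether symmetric errors admit a path-dependent normal approximation in proportional dimensions.

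## Appendix: Proofs and Technical Details

Throughout, $C$ denotes constants that do not depend on $n$, $p$, or $X$, and $\|\cdot\|_r$ is the $L^r$ norm. We use three standard facts.

**(F1)** Fix $v>0$ and let $Z\sim N(0,v)$. The equation $vf'(w)-wf(w)=\psi(w)-\mathbb E\psi(Z)$ has a $C^1$ solution with $|f|,|f'|\le C$ if $\psi$ is continuous and $0\le\psi\le1$. It has a solution with $|f|,|f'|,|f''|\le C$ if $\psi$ is 1-Lipschitz (Chen, Goldstein, and Shao 2011, Lemma 2.4). Countably many such $\psi$ determine $d_{TV}$ and $d_W$, respectively, so these bounds apply to conditional distributions.

**(F2)** For $r\ge2$, martingale differences satisfy $\|\sum_j\xi_j\|_r^2\le C_r\sum_j\|\xi_j\|_r^2$, by the Burkholder and Minkowski inequalities. Let $(y_j,z_j)$ be iid centered pairs, and let $\Pi$ be an orthogonal projection of rank at most $p$. Applying the inequality twice gives
$$\Big\|\sum_{j\ne l}\Pi_{jl}y_jz_l\Big\|_r\le C_r\sqrt p\,\|y_1\|_r\|z_1\|_r .$$

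**(F3)** $d_{TV}\{N(a,s),N(0,1)\}\le|a|+2|s-1|$.

Lemmas A.1 and A.3 do not require $X$ to have full rank.

### A.1 Domination by a Random Set of Rows

The first lemma removes the need for design conditions. Its leave-one-out count is modeled on the leverage score argument of Cohen et al. (2015). The use of a potential under rank-one updates is in the spirit of Batson, Spielman, and Srivastava (2012).

**Lemma A.1.** *Let $J$ contain each of $1,\dots,n$ independently with probability $s\in(0,1)$, and put $K=4/s$. There is a set $I_0\subseteq J^c$, determined by $J$, such that*
$$\sum_{i\in I_0}X_iX_i^\top\preceq K\sum_{j\in J}X_jX_j^\top,\qquad\mathbb E|J^c\setminus I_0|\le(K+2)p .$$

*Proof.* Fix $\eta>0$ and put $\vartheta=1/(K+1)$. For $I\subseteq J^c$, let
$$\Sigma(J,I)=\eta\,\mathrm{Id}+K\sum_{j\in J}X_jX_j^\top-\sum_{i\in I}X_iX_i^\top .$$
Among the sets with $\Sigma(J,I)\succ0$, which include $\emptyset$, let $I(J)$ maximize $(1+\vartheta)^{|I|}\det\Sigma(J,I)$. Denote the maximum by $Z(J)$, and put $\ell_i(J)=X_i^\top\Sigma(J,I(J))^{-1}X_i$.

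Adding $tX_iX_i^\top$ multiplies the determinant by $1+t\ell_i$, and preserves positive definiteness when this factor is positive. Optimality under deletion or addition of one index therefore gives
$$\ell_i\le\vartheta\ \text{ for }i\in I(J),\qquad\ell_i\ge1/(K+2)\ \text{ for }i\in J^c\setminus I(J).\tag{A.1}$$

Fix $i\notin J$, and write $J^+=J\cup\{i\}$, $\ell=\ell_i(J)$, and $\ell^+=\ell_i(J^+)$. Set $(t,r)=(K+1,1+\vartheta)$ if $i\in I(J)$, and $(t,r)=(K,1)$ otherwise. Trying $I(J)\setminus\{i\}$ for $J^+$ gives
$$Z(J^+)\ge r^{-1}Z(J)(1+t\ell).$$
For $J$, try $I(J^+)\cup\{i\}$ in the first case and $I(J^+)$ in the second. This gives
$$Z(J)\ge rZ(J^+)(1-t\ell^+),$$
which is trivial if the last factor is nonpositive. Hence $(1+t\ell)(1-t\ell^+)\le1$, and so $\ell^+\ge\ell/(1+t\ell)\ge\min(\ell,\vartheta)/2$.

Put $S=\mathbb E\sum_{i\notin J}\min\{\ell_i(J),\vartheta\}$. By independence of the inclusions,
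$$\mathbb E\sum_{j\in J}\ell_j(J)=\frac s{1-s}\,\mathbb E\sum_{i\notin J}\ell_i(J\cup\{i\})\ge\frac{sS}2 .$$
The identity $\mathrm{tr}(\Sigma^{-1}\Sigma)=p$ gives $p\ge K\sum_J\ell_j-\sum_{I(J)}\ell_i$. Taking expectations and using (A.1),
$$p\ge(Ks/2-1)S=S\ge\mathbb E|J^c\setminus I(J)|/(K+2).$$
There are finitely many maps $J\mapsto I(J)$. Let $\eta\downarrow0$ along a sequence on which the map is constant. $\square$

### A.2 The Smooth Component of the Errors

We use the splitting device familiar from total variation limit theorems (e.g., Bally and Caramellino 2016). Since $\Delta$ is scale invariant, we may take the interval in (A2) to be $[x_0-1,x_0+1]$. Fix an even integer $q\ge4$, and let $\phi$ be the density proportional to $(1-u^2)_+^q$. For small $\delta>0$ we can write
$$\epsilon_i=B_i(x_0+U_i)+(1-B_i)\xi_i .$$
Here $B_i\sim\mathrm{Bernoulli}(\delta)$, $U_i\sim\phi$, and $\xi_i$ are independent, and the distribution of $\xi_i$ still satisfies (A2).

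Put
$$g_*(u)=u^2-\frac1{2q+3},\qquad h(u)=\frac{u(1-u^2)}{2q+3}.$$
Differentiation gives $(h\phi)'=-g_*\phi$. Hence $\mathbb Eg_*(U_1)=0$ and $\mathbb E\{2U_1h(U_1)\}=\mathbb Eg_*(U_1)^2=:v$.

With $\zeta_i=(\epsilon_i,B_i)$, define
$$g_0(\zeta_i)=B_ig_*(\epsilon_i-x_0),\qquad g_1(\zeta_i)=\epsilon_i^2-\sigma^2-\gamma\epsilon_i-g_0(\zeta_i).$$
On $\{B_i=1\}$, the function $g_1$ is affine in $\epsilon_i$, with slope $\theta=2x_0-\gamma$. As $g_*(U_i)$ is orthogonal to affine functions of $U_i$, it follows that $g_0$ is orthogonal to $1$, $\epsilon_i$, and $g_1$. Therefore
$$\mathbb Eg_1=\mathbb E(g_1\epsilon_1)=0,\qquad\tau^2=v_0+v_1,\tag{A.2}$$
where $v_0=\delta v>0$ and $v_1=\mathbb Eg_1^2>0$.

Writing $W_0=n^{-1/2}\sum_ig_0(\zeta_i)$ and $W=n^{-1/2}\sum_ig_1(\zeta_i)$, we have
$$R-M=\sqrt n\,(W_0+W)-(\epsilon^\top H\epsilon-p\sigma^2).\tag{A.3}$$
We treat $W_0$ by combining Stein's equation with integration by parts, as in Chatterjee (2009), here within the fibers of a projection.

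**Lemma A.2.** *Let $U=(U_1,\dots,U_m)^\top$ and $S=m^{-1/2}\sum_jg_*(U_j)$. If $\Pi$ is an orthogonal projection of rank at most $p$, where $p\ge1$, then*
$$\big\|d_{TV}\{\mathcal L(S\mid\Pi U),N(0,v)\}\big\|_q\le C\sqrt{p/m}.$$

*Proof.* We may assume $p<m$. Let $\rho=-\phi'/\phi$, so that $\rho(u)=2qu/(1-u^2)$ and $\|\rho(U_1)\|_q<\infty$. Apply $h$ coordinatewise.

For $f\in C^1$, the vector field $f(S)(\mathrm{Id}-\Pi)h(u)\prod_j\phi(u_j)$ is $C^1$, compactly supported, and tangent to the fibers $\{\Pi u=y\}$. Its divergence integrates to zero on each fiber. Using $h'-\rho h=-g_*$, we obtain
$$\mathbb E\{Sf(S)\mid\Pi U\}=\mathbb E\{T_1f'(S)+T_2f(S)\mid\Pi U\},$$
where
$$T_1=\frac2mU^\top(\mathrm{Id}-\Pi)h(U),\qquad T_2=\frac1{\sqrt m}\Big\{\sum_j\Pi_{jj}g_*(U_j)+\sum_{j\ne l}\Pi_{jl}\rho(U_j)h(U_l)\Big\}.$$
By (F2), $\|T_1-v\|_q\le C(m^{-1/2}+p/m)$ and $\|T_2\|_q\le C\sqrt{p/m}$. By (F1), the distance is at most $C\,\mathbb E(|T_1-v|+|T_2|\mid\Pi U)$. $\square$

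### A.3 The Remaining Component

Integration by parts is not available for $W$. Instead, we resample one error and shift the smooth errors so that $X^\top\epsilon$ is unchanged. This is a weighted form of the exchangeable pairs of Stein (1986). The square-root weight is the one used for locally balanced proposals by Zanella (2020). Here it allows the total effect of the weights to be bounded by Plancherel's theorem.

**Lemma A.3.** *Let $p\le n$ and $D=d_W\{\mathcal L(W\mid\mathcal G),N(0,v_1)\}$. Then $\sup_X\mathbb ED\to0$ as $p/n\to0$. If $\mathbb E\epsilon_1^8<\infty$, then $\mathbb ED^2\le Cp/n$.*

*Proof.* **Step 1: compensating shifts.** Let $A$ contain each index independently with probability $1/2$, independently of the $\zeta_i$. Put $J=\{j\notin A:B_j=1\}$. Apply Lemma A.1 with $s=\delta/2$, and set $I=A\cap I_0$. Then $\mathbb E|A\setminus I|\le Cp$.

Given $\mathcal H=\sigma(A,J)$, the $\zeta_i$ remain independent. Those with $i\in A$ keep their original distribution, and $U=(\epsilon_j-x_0)_{j\in J}$ has density $\Psi^2$, where $\Psi(u)=\prod_j\phi(u_j)^{1/2}$.

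Let $X_I$ and $X_J$ be the row submatrices of $X$. Put $\Gamma=X_IX_J^\dagger$, where $\dagger$ denotes the pseudoinverse, and call its rows $c_i^\top$. Since $X_I^\top X_I\preceq KX_J^\top X_J$ and $\mathrm{rank}\,\Gamma\le p$,
$$X_J^\top c_i=X_i,\qquad\|\Gamma\|_{\rm op}^2\le K,\qquad\sum_{i\in I}\|c_i\|^2\le Kp.\tag{A.4}$$
The intercept gives $\mathbf 1^\top c_i=1$. If $J$ is empty, then so is $I$.

**Step 2: an exchange identity.** Let $\zeta_i'=(\epsilon_i',B_i')$ be independent copies of the $\zeta_i$, and put
$$d_i=\epsilon_i-\epsilon_i',\qquad e_i=g_1(\zeta_i)-g_1(\zeta_i'),\qquad k_i=e_i-\theta d_i .$$
By (A.2), $\mathbb Ee_id_i=0$ and $\mathbb Ee_ik_i=2v_1$. For $i\in I$, let $w_i=\Psi(U+d_ic_i)/\Psi(U)$.

Given $\mathcal H$, consider the map that swaps $\zeta_i$ with $\zeta_i'$ and sends $U$ to $U+d_ic_i$. It is an involution that preserves $\mathcal L(\zeta_i)\otimes\mathcal L(\zeta_i')\otimes\mathrm{Leb}$. It also preserves $w_i\,dP$, whose density with respect to that measure is $\Psi(u)\Psi(u+d_ic_i)$. By (A.4) it fixes $X^\top\epsilon$. It sends $e_i$ to $-e_i$ and, since $\mathbf 1^\top c_i=1$, it sends $W$ to $W-k_i/\sqrt n$. For bounded $f$ it follows that
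$$\mathbb E\Big\{\sum_{i\in I}e_iw_if(W)\Bigm|\mathcal G\Big\}=\frac12\,\mathbb E\Big[\sum_{i\in I}e_iw_i\{f(W)-f(W-k_i/\sqrt n)\}\Bigm|\mathcal G\Big].\tag{A.5}$$

Averaging over $A$ and the $\zeta_i'$ shows that
$$\mathbb E\{Wf(W)\mid\mathcal G\}=2n^{-1/2}\,\mathbb E\Big\{\sum_{i\in A}e_if(W)\Bigm|\mathcal G\Big\}.$$
Split this sum as $\sum_{A\setminus I}e_i+\sum_Ie_i(1-w_i)+\sum_Ie_iw_i$, and apply (A.5) to the last part. For the Lipschitz case of (F1), we have $|f(w)-f(w-x)-xf'(w)|\le C|x|\min(1,|x|)$. Therefore
$$D\le C\,\mathbb E(\Xi_1+\Xi_2+\Xi_3+\Xi_4\mid\mathcal G),\tag{A.6}$$
where
$$\Xi_1=\frac1{\sqrt n}\Big|\sum_{A\setminus I}e_i\Big|,\qquad\Xi_2=\Big|\frac1n\sum_Ie_ik_i-v_1\Big|,$$
$$\Xi_3=\frac1n\sum_I|e_ik_i|\big\{|1-w_i|+\min(1,|k_i|/\sqrt n)\big\},\qquad\Xi_4=\frac1{\sqrt n}\Big|\sum_Ie_i(1-w_i)\Big| .$$

**Step 3: the first three terms.** Conditioning on $\mathcal H$ gives $\mathbb E\Xi_1^2\le Cp/n$. Next,
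$$\Xi_2\le\Big|n^{-1}\sum_I(e_ik_i-2v_1)\Big|+v_1\big|2|I|/n-1\big| .$$
The second term has mean square at most $Cp/n$, because $|A|$ is binomial and $|A\setminus I|^2\le n|A\setminus I|$. By Jensen's inequality, the $L^1$ and $L^2$ norms of the first term are at most those of an average of $n$ iid copies of $e_1k_1-2v_1$. It is thus $o(1)$ in $L^1$, and $O(n^{-1/2})$ in $L^2$ under eight moments.

Let $V_i=1+|\epsilon_i|+|\epsilon_i'|$, so that $|d_i|\le V_i$ and $|e_i|,|k_i|\le CV_i^2$. Define
$$L(t)=\mathbb E\{V_1^4\min(1,tV_1^2)\}.$$
This function is concave and nondecreasing, and $L(t)\to0$ as $t\downarrow0$. Under eight moments, $L(t)\le Ct$.

Let $\omega=(\omega_j)_{j\in J}$ have iid coordinates, drawn independently given $\mathcal H$, whose density is the squared modulus of the unitary Fourier transform of $\sqrt\phi$. This density is even. It has a finite fourth moment, because $\sqrt\phi$ has two weak derivatives in $L^2$.

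Write $\mathbb E_U$ for integration over $U$ alone, and put $s_i=c_i^\top\omega$. For coefficients $a_i$ that do not depend on $U$, Plancherel's theorem gives
$$\mathbb E_U\Big|\sum_Ia_i(1-w_i)\Big|^2\le\int\Big|\sum_Ia_i\{\Psi(u)-\Psi(u+d_ic_i)\}\Big|^2du=\mathbb E_\omega\Big|\sum_Ia_i\{1-\exp(\mathrm i\,d_is_i)\}\Big|^2.\tag{A.7}$$
In particular, $\mathbb E_U(1-w_i)^2\le\min(4,Cd_i^2\|c_i\|^2)$. With $t_i=\|c_i\|+n^{-1/2}$, Minkowski's inequality gives
$$(\mathbb E_U\Xi_3^2)^{1/2}\le\frac Cn\sum_IV_i^4\min(1,t_iV_i^2).$$
Given $\mathcal H$, the right side has mean at most $CL(C\sqrt{p/n})$, by concavity and (A.4). Under eight moments its conditional variance is at most $C/n$. Hence $\mathbb E\Xi_3\to0$ uniformly in $X$, and $\mathbb E\Xi_3^2\le Cp/n$ under eight moments.

**Step 4: the last term.** Work conditionally on $\mathcal H$, and use (A.7) with $a_i=e_i$. Given $\omega$, the variables $e_i\{1-\exp(\mathrm i\,d_is_i)\}$ are independent, with second absolute moments at most $CL(s_i^2)$. Since $(e_i,d_i)$ and $(-e_i,-d_i)$ have the same distribution, their means are $-\mathrm i\,m(s_i)$, where $m(s)=\mathbb E\{e_i\sin(sd_i)\}$. By concavity and (A.4),
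$$n\,\mathbb E\Xi_4^2\le CnL(Cp/n)+\mathbb EF(\omega)^2,\qquad F(\omega)=\sum_Im(c_i^\top\omega).\tag{A.8}$$

The function $m$ is odd, so $\mathbb EF=0$. Also $m'(0)=\mathbb Ee_id_i=0$ and $|m''|\le\mathbb E|e_i|d_i^2<\infty$, so $|m'(s)|\le C|s|$. With $b_j=\sum_i\Gamma_{ij}^2$, (A.4) yields
$$\mathbb E\|\nabla F\|^2\le K\sum_I\mathbb Em'(s_i)^2\le Cp,\qquad|\partial_j^2F|\le Cb_j,\qquad\sum_jb_j^2\le K^2p .$$

Let $\omega^{(j)}$ be $\omega$ with $\omega_j$ replaced by an independent copy $\omega_j'$. Taylor's theorem gives
$$\big|F(\omega^{(j)})-\{F(\omega)-\omega_j\partial_jF(\omega)\}\big|\le|\omega_j'\,\partial_jF(\omega)|+Cb_j(\omega_j'-\omega_j)^2 .$$
The expression in braces does not involve $\omega_j'$. So the mean square of the left side bounds the expected variance of $F$ in its $j$th coordinate. The sum of these expected variances bounds $\mathrm{var}\,F$ (Efron and Stein 1981). Hence
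$$\mathbb EF^2\le C\,\mathbb E\|\nabla F\|^2+C\sum_jb_j^2\le Cp .$$
By (A.8), $\mathbb E\Xi_4^2\le CL(Cp/n)+Cp/n$. Substituting the four bounds in (A.6) proves both claims. $\square$

### A.4 Proofs of the Main Results

*Proof of Theorem 1.* Let $\mathcal K\supseteq\mathcal G$ be generated by $X^\top\epsilon$, all of the $B_i$, and the $\epsilon_i$ with $B_i=0$. The intercept makes $\sum_{B_i=1}\epsilon_i$ measurable with respect to $\mathcal K$. Since $g_1$ is affine on $\{B_i=1\}$, the variable $W$ is also $\mathcal K$-measurable.

Let $n_1=\sum_iB_i$. Once the $B_i$ and the errors with $B_i=0$ are fixed, observing $X^\top\epsilon$ is equivalent to observing a projection, of rank at most $p$, of the $n_1$ smooth variables. Put
$$\Delta_0=d_{TV}\{\mathcal L(W_0\mid\mathcal K),N(0,v_0)\}.$$
On $\{n_1\ge n\delta/2\}$, apply Lemma A.2 and (F3). On the complement, $\Delta_0\le1\le2|n_1/(n\delta)-1|$. Together these give
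$$\|\Delta_0\|_q\le C\sqrt{p/n}+2\|n_1/(n\delta)-1\|_q\le C\sqrt{p/n}.$$

The last term in (A.3) is $\mathcal G$-measurable. By convexity of $d_{TV}$ and (F3),
$$\Delta\le\mathbb E(\Delta_0\mid\mathcal G)+\frac C{\sqrt n}\,|\epsilon^\top H\epsilon-p\sigma^2|+\Delta_1,\tag{A.9}$$
where $\Delta_1=d_{TV}\{\mathcal L(W\mid\mathcal G)*N(0,v_0),\,N(0,\tau^2)\}$. By (F2), the middle term is $O(\sqrt{p/n})$ in $L^2$, and also in $L^q$ if all moments are finite.

For Borel sets $B$, the functions $\psi_B(w)=N(w,v_0)(B)$ have their first three derivatives bounded uniformly in $B$. Thus $\Delta_1\le CD$. Taking $q=4$ and applying Lemma A.3 proves (a) and (b).

For (c), divide the observations into $\nu=\lfloor\sqrt{n/p}\rfloor$ groups of nearly equal size. Each group has at least $p$ members. For group $l$, let $\mathcal G_l$ be generated by the sum of $X_i\epsilon_i$ over the group, and let $T_l$ be the group's contribution to $W$. Put $m_l=\mathbb E(T_l\mid\mathcal G_l)$ and $s_l^2=\mathrm{var}(T_l\mid\mathcal G_l)$.

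Given $\bigvee_l\mathcal G_l\supseteq\mathcal G$, the $T_l$ are independent. Replace them one at a time by $N(m_l,s_l^2)$ variables and expand $\psi_B$ to third order. This gives
$$\Delta_1\le C\,\mathbb E\Big\{\Big|\sum_lm_l\Big|+\Big|\sum_ls_l^2-v_1\Big|+\sum_l|T_l|^3\Bigm|\mathcal G\Big\}.$$

By (F2), $\|T_l\|_r\le C_r\nu^{-1/2}$ for every $r$. Since $d_W$ bounds the difference of means, Lemma A.3 applied within group $l$ gives $\mathbb Em_l^2\le Cp/n\le C\nu^{-2}$. The $m_l$ are independent and centered, so the inequality of Rosenthal (1970) gives
$$\Big\|\sum_lm_l\Big\|_q\le C\Big(\sum_l\mathbb Em_l^2\Big)^{1/2}+C\Big(\sum_l\mathbb E|m_l|^q\Big)^{1/q}\le C\nu^{1/q-1/2}.$$
Also $\mathbb E\sum_ls_l^2=v_1-\sum_l\mathbb Em_l^2=v_1+O(1/\nu)$. By (F2) and Minkowski's inequality, the other two terms are $O(\nu^{-1/2})$ in $L^q$.

Hence (A.9) yields $\|\Delta\|_q\le C_q(p/n)^{1/4-1/(2q)}$. Markov's inequality bounds the probability in (c) by $C_q(p/n)^{q/20-1/2}$, and $q$ may be taken arbitrarily large. $\square$

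*Proof of Proposition 1(a).* Use the one-way layout with $m=p-1$ cells of size two and one cell of size $n-2m$. For the small cells put
$$t_j=\epsilon_{2j-1}+\epsilon_{2j},\qquad r_j=(\epsilon_{2j-1}-\epsilon_{2j})^2/2,\qquad b(t_j)=\mathbb E(r_j\mid t_j)-\sigma^2-\gamma t_j .$$
Let $T_0$ be the sum of the errors in the large cell, and let $T=T_0+\sum_jt_j$.

The centered variable $b(t_1)$ is nondegenerate, by the argument of Lukacs (1942). Indeed, $\mathbb E\{b(t_1)t_1\}=-\mu_3$, so $b=0$ would force $\gamma=0$ and $\mathbb E(r_1\mid t_1)=\sigma^2$. The characteristic function $\chi$ of $\epsilon_1$ would then satisfy $(\chi')^2-\chi\chi''=\sigma^2\chi^2$, and the errors would be normal.

Put $S=\sum_j(r_j-\sigma^2-\gamma t_j)$ and $Z=\mathbb E(S\mid\mathcal G)=\sum_jb(t_j)$. Given $\mathcal G$, the variable $R-M-S$ is independent of $S$. Apply Theorem 1(b) to the large cell, which is an intercept-only model, and use (F3). The conditional distribution of $R-M-S$ is then within expected total variation distance $O(n^{-1/2}+p/n)$ of $N(0,n\tau^2)$. Since $\mathbb ES^2\le Cp$, Taylor expansion of $\Phi[S/\{n(1+\tau^2)\}^{1/2}]$ gives
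$$\mathbb E\big[\Phi\{(R-M)/\sqrt n\}\mid\mathcal G\big]=\tfrac12+c_1Z/\sqrt n+O_{L^1}(n^{-1/2}+p/n),$$
where $c_1=\{2\pi(1+\tau^2)\}^{-1/2}$.

The integral of the same test function under $Q$ is a function of $T$. Write it as $\tfrac12+c_1k(T)/\sqrt n$. The test function is monotone with range in $[0,1]$, so
$$\mathbb E\,d_K\{\mathcal L(R\mid\mathcal G),Q\}\ge c_1n^{-1/2}\,\mathbb E|Z-k(T)|-o(\sqrt{p/n}).$$

Standardized iid sums with finite variance and an absolutely continuous component converge to the normal distribution in total variation (Prokhorov 1952). This applies to $T_0$, which is independent of the $t_j$. Since $\sum_jt_j=o_P(\sqrt n)$, the distributions of $(Z,T)$ and $(Z,T_0)$ are at total variation distance $o(1)$. Uniformly in $k$, therefore,
$$P\{|Z-k(T)|\le c\sqrt m\}\le\sup_xP(|Z-x|\le c\sqrt m)+o(1).$$
For small $c>0$, the central limit theorem makes the right side eventually less than $1/2$. Hence $\mathbb E|Z-k(T)|\ge c\sqrt m/2$. $\square$

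*Proof of Proposition 1(b).* Put $x_i=\epsilon_i+1$, $m=p-2$, and $F=\{2m+1,\dots,n-1\}$. With $u_i$ the standard basis vectors, take the columns of $X$ to be
$$\mathbf 1,\qquad u_{2j}-u_{2j-1}\ \ (j\le m),\qquad u_n+n^{-1/2}\sum_{i\in F}u_i .$$
Let $d_j=x_{2j}-x_{2j-1}$ and $y_j=2\min(x_{2j-1},x_{2j})$. These two variables are independent, and $y_j$ and $|d_j|$ are standard exponential. Moreover,
$$x_{2j-1}+x_{2j}=y_j+|d_j|,\qquad x_{2j-1}^2+x_{2j}^2=y_j^2/2+y_j|d_j|+d_j^2 .$$
Put $Z_1=n^{-1/2}\sum_F(x_i-1)$ and $Z_2=n^{-1/2}\sum_j(y_j-1)$. Then $\mathcal G=\sigma(d,A_1,A_2)$, where
$$A_1=Z_1+x_n,\qquad A_2=Z_1+Z_2+x_n/\sqrt n .$$

Let $\tilde x$ and $\tilde y$ be $(x_i)_{i\in F}$ and $(y_j)$ divided by their respective averages. By the independence of gamma sums and Dirichlet proportions, $(\tilde x,\tilde y,d)$ is independent of $(Z_1,Z_2,x_n)$. Expanding the two averages about one and using the law of large numbers gives
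$$n^{-1/2}\Big(\sum_ix_i^2-2n\Big)=V+4Z_1+3Z_2+o_P(1)=V-x_n+A_1+3A_2+o_P(1),$$
where
$$V=n^{-1/2}\Big\{\sum_F\tilde x_i^2+\sum_j(\tilde y_j^2/2+\tilde y_j|d_j|+d_j^2)-2n\Big\}.$$
The expansion also shows that $V$ is tight. Since $R=\|x\|^2-\|Hx\|^2$, the variable $R/\sqrt n$ equals $V-x_n+o_P(1)$ up to a $\mathcal G$-measurable shift.

Given $\mathcal G$, the variables $V$ and $x_n$ are independent, and $x_n$ has density proportional to
$$1_{x>0}\,e^{-x}\,\pi_1(A_1-x)\,\pi_2(A_2-A_1+x-x/\sqrt n).$$
Here $\pi_1$ and $\pi_2$ are the densities of $Z_1$ and $Z_2$. As rescaled gamma densities, they converge uniformly to those of $N(0,1-2\kappa)$ and $N(0,\kappa)$.

The random elements $(\mathcal L(V\mid\mathcal G),A_1,A_2)$ are tight. Along any subsequence on which they converge in distribution, $\mathcal L(V-x_n\mid\mathcal G)$ converges in distribution to a random convolution with a truncated normal factor. Every convolution factor of a normal distribution is normal (Cramér 1936). The limit therefore lies almost surely outside the weakly closed set of possibly degenerate normal distributions, and has positive Lévy distance from that set. The Kolmogorov distance dominates the Lévy distance and is invariant under location and scale changes, so the claim follows. $\square$

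*Proof of Proposition 1(c).* There are countably many nonzero differences between possible error vectors. Almost every vector in $\mathbb R^n$ is orthogonal to none of them. If the second column is such a vector, then $X^\top\epsilon$ determines $\epsilon$, and hence $R$. $\square$

*Proof of Corollary 1.* The residual vector is $\epsilon-H\epsilon$. If $r\ge1$ and the errors have $4r$ moments, (F2) gives
$$\Big\|n^{-1}\sum_i(H\epsilon)_i^4\Big\|_r\le Cn^{-1}\sum_iH_{ii}^2\le Cp/n .$$
Hölder's inequality and the law of large numbers then give $\hat\tau\to\tau$ in probability. If all moments are finite, (F2) and Markov's inequality show further that $P(|\hat\tau-\tau|>\eta)=O\{(p/n)^b\}$ for all $\eta,b>0$.

Combining this with Theorem 1(a) or 1(c), we have $\Delta\to0$ and $\hat\tau\to\tau$ in probability under $P(\cdot\mid\mathcal E_n)$. Put $t^*=(M-R)/(\sqrt n\,\hat\tau)$. By (3) and (F3),
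$$\sum_k|p_k-\hat p_k(t^*)|\le2\Delta+4|\hat\tau^2/\tau^2-1| .$$
Since $\mathcal E_n\in\mathcal G$, the distribution of $(M-R)/(\sqrt n\,\tau)$ given $\mathcal E_n$ is within $\mathbb E(\Delta\mid\mathcal E_n)=o(1)$ of $N(0,1)$ in total variation. Hence $P(|t^*|\le z\mid\mathcal E_n)\to1-\alpha$. $\square$
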